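# A SQUARE-ROOT LAW FOR DISTRIBUTED MEMORY IN CONTINUOUS CHAIN-OF-THOUGHT SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The frontier–history model runs breadth-first search in two Transformer blocks, keeping the current frontier in the feedback vector and earlier frontiers in the key–value cache. Its known construction has width $\Theta(N)$ on $N$-node graphs. We determine, up to a logarithmic factor, the width this mechanism needs when frontiers have bounded size. Suppose that each feedback vector determines the exact frontier and contains no information about unexplored edges. Then a two-block Transformer of width $d$ and precision $p$ needs $dp=\Omega(\sqrt M)$ in the worst case over acyclic graphs with at most $M$ edges, even if no frontier exceeds two nodes. Conversely, with many heads and general feed-forward maps, width $O(k^2\sqrt M)$ and logarithmic precision suffice for frontiers of at most $k$ nodes. We also show that exact cleanup of the feedback can be costly. On graphs with out-degree and frontier size at most two, two-block search with frontier-only feedback needs $dp=\Omega(\sqrt N)$. Yet constant width and logarithmic precision solve reachability if revisited nodes may remain in the feedback for one step.

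## 1 INTRODUCTION

Chain of Continuous Thought feeds a Transformer's output state back as its next input (Hao et al., 2025). Zhu et al. (2025) showed that two blocks can solve graph reachability in this way, with each thought superposing all nodes reached so far. Anonymous (2026) showed that cumulative storage is unnecessary. In their *frontier–history model*, the feedback holds only the newly reached nodes, and the key–value (KV) cache supplies the visited set. Both constructions have width $\Theta(N)$ on $N$-node graphs.

Existing lower bounds do not say whether the second construction can be made narrower. Capacity analyses limit what one vector can hold (Gu et al., 2026; Dinh & Pham, 2026), but a small frontier needs few bits. Communication arguments give strong bounds for graph search in one block (Ma & Sojoudi, 2026), and polynomial bounds for function composition in several blocks (Chen et al., 2024). The frontier–history model has two blocks and a cache that can accumulate work over many steps. We therefore ask: *how much width can be saved by moving the visited set into the cache?*

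For bounded frontiers, the answer is governed by the square root of the number of edges. Our contributions are as follows.

- We prove that exact two-block search needs width times precision $\Omega(\sqrt M)$ on $M$-edge graphs, provided the feedback contains no information about unexplored edges (Theorem 1). The feedback may otherwise encode the search history arbitrarily. Within this class, the linear width of Anonymous (2026) is optimal on dense graphs up to a logarithmic factor, even for two-node frontiers.
- We construct a two-block Transformer with frontier-only feedback, width $O(k^2\sqrt M)$ and logarithmic precision, for frontiers of at most $k$ nodes (Theorem 2). For constant $k\ge2$, this matches the lower bound up to a logarithmic factor at every edge density. It uses more heads and more general feed-forward maps than the original construction.
- We show that, when out-degrees and frontier sizes are at most two, postponing the removal of revisited nodes lowers the two-block width from $\Omega(\sqrt N/\log N)$ to $O(1)$ at logarithmic precision (Theorem 3).

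## 2 MOTIVATING OBSERVATIONS

**Observation 1: Counting visited sets constrains only cumulative feedback.** Take a path of $n$ nodes, each pointing to one of two private sinks. Frontiers have at most two nodes, but there are $2^n$ possible visited sets. A feedback vector that determines the visited set therefore needs $\Omega(\min\{N,M\})$ bits, while one that determines the frontier needs only $O(\log N)$. The construction of Anonymous (2026) does not realize this saving, since its history head rebuilds the entire visited set in one vector.

**Observation 2: Earlier positions can examine edges in advance.** A frontier update assembles edges from their tokens, selects those leaving the frontier, and tests their targets against the history. With two blocks, the last two operations naturally fall in the same attention layer, so the cache is queried before the targets are known. Earlier latent positions can compensate. At width about $d$, they can scan $d^2$ edges in $d$ steps, and the nodes visited during those steps still fit in one vector. This suggests the threshold $d\approx\sqrt M$, which Section 3 establishes.

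## 3 WIDTH OF THE FRONTIER–HISTORY MODEL

### 3.1 Search Task and Finite-Precision Interface

**Graphs and prompts.** We use the task of Zhu et al. (2025) and Anonymous (2026). A directed graph on $[N]$, without repeated edges, has a root $r$ and two candidates $c_1,c_2$, exactly one of which is reachable. Let $F_c$ be the set of nodes at distance $c$ from $r$, let $R_c=F_0\cup\dots\cup F_c$, and let $\mathcal N(\cdot)$ denote out-neighbors. Thus $F_{c+1}=\mathcal N(F_c)\setminus R_c$. The prompt lists the $M'$ edges in any order:

$$\langle s\rangle,\ s_1,t_1,\langle e\rangle,\ \dots,\ s_{M'},t_{M'},\langle e\rangle,\ \langle Q\rangle,c_1,c_2,\langle R\rangle,r .$$

Let $\mathcal G(N,M,k)$ be the set of such prompts with $M'\le M$ and $|F_c|\le k$ for all $c$.

The input at *frontier position* $i_c=3M'+6+c$ is $z_c$. Here $z_0$ embeds the root, and $z_{c+1}$ is the output at $i_c$. The answer token $\langle A\rangle$ follows $i_{N-1}$.

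**Two-block Transformers.** A position-dependent embedding is added to each input. Each block applies causal softmax heads with linear query, key and value maps. It then applies an arbitrary positionwise map to the previous state and the head outputs. The *width* $d$ bounds the state dimension and, in each block, the total key dimension and total value dimension of the heads. All parameters may depend on $N$, $M$ and $k$.

**Precision.** A model has *precision* $p$ under the following conventions.

1. The context length is at most $2^p$. Scores are clipped to $[-2^p,2^p]$, and magnitudes of nonzero value coordinates to $[e^{-2^p},e^{2^p}]$.
2. Feedback coordinates lie in a fixed set of at most $2^p$ reals.
3. Each coordinate $\sum_j\alpha_jv_j$ of a head output may be computed with an error of up to $2^{-p}\sum_j\alpha_j|v_j|$.

An *execution* is a choice of these errors, and all guarantees must hold in every execution. The errors are relative, as in floating-point arithmetic, so exponentially small signals remain usable. The construction of Anonymous (2026) fits this model with $d=O(N)$ and $p=O(\log N)$, once its attention scales and thresholds are chosen with slack.

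**Feedback.** A model performs *exact search* on a class of prompts if $F_c$ is a fixed function of $(c,z_c)$ for $1\le c<N$. Its feedback is *frontier-only* if $z_c$ is a fixed function of $(c,F_c)$.

More generally, form the *explored record* at step $c$ by blanking both endpoints of every prompt edge whose source lies outside $R_{c-1}$. Feedback is *retrospective* if $z_c$ is a fixed function of $c$ and this record. It may then carry earlier frontiers, revisited nodes, parent pointers or path counts, in any encoding. Frontier-only feedback is a special case. Neither definition restricts what the cache stores.

### 3.2 A Lower Bound for Retrospective Feedback

**Theorem 1.** *There are absolute constants $\gamma>0$ and $M_0$ such that the following holds whenever $M_0\le M\le N^2$. If a two-block Transformer of width $d$ and precision $p$ performs exact search with retrospective feedback on the acyclic graphs in $\mathcal G(N,M,2)$, then*
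$$dp\ge\gamma\sqrt M .$$

The proof reduces one frontier update to a communication problem with advice. Throughout, $B=21dp$.

**Hard graphs.** For $T\in\{0,1\}^n$, take a path $r=y_0\to y_1\to\dots\to y_{2n}=u$ and sinks $g_v,w_v^0,w_v^1$ for $v\in[n]$. Add the edges
$$y_{v-1}\to g_v,\qquad y_{n+v-1}\to w_v^{T_v}\qquad(v\in[n]).$$
This *spine* has $5n+1$ nodes and $4n$ edges. By step $2n$, the search has visited every $g_v$, and it has visited $w_v^1$ exactly when $T_v=1$.

The prompt lists $K$ additional edges, called *slots*, followed by the spine edges in a fixed order. Each slot points to a sink. Its source is either $u$ or one of several dummy nodes $a_j$, which have no incoming edges. Write $\mathbf s$ and $\mathbf t$ for the lists of slot sources and targets. The candidates are $y_1$ and $a_1$. These graphs are acyclic, and every frontier other than $F_{2n+1}$ has at most two nodes.

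**Lemma 1 (Reduction).** *Fix $n$ and $K$, and consider a model that performs exact search with retrospective feedback on a nonempty class of these prompts. There are maps $U(\mathbf t,T)\in\{0,1\}^{19nB}$ and $\mu(\mathbf s,T,U)\in\{0,1\}^{3B}$, defined for all arguments, such that on this class $F_{2n+1}$ is a function of*
$$\mathbf s,\qquad \mathbf t,\qquad \mu\big(\mathbf s,T,U(\mathbf t,T)\big).$$

The *advice* $U$ is what Block 1 reads from the slot targets during the search. The *message* $\mu$ is what the history contributes to the final update. Appendix A.1 gives the proof.

Because the feedback can encode the history, each of the $2^n$ histories may receive different advice. We cannot fix the advice for all of them by pigeonhole. The next lemma handles this dependence.

Arrange the slots in $n$ rows and $16n$ columns. A *selection* is a set containing one slot from each row.

**Lemma 2 (Selection with advice).** *Let $n$ be sufficiently large. Consider maps $U(x,T)\in\{0,1\}^A$ and $\mu(S,T,U)\in\{0,1\}^\beta$, where $x\in\{0,1\}^{n\times16n}$, $T\in\{0,1\}^n$ and $S$ is a selection. Suppose that*
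$$\mu\big(S,T,U(x,T)\big)\ne\mu\big(S,T',U(x,T')\big)\tag{1}$$
*whenever $S$ contains exactly one slot at which $x$ is $1$, and $T,T'$ differ in that slot's row. Then $\beta>n/16$ or $A\ge n^2/50$.*

If messages are short, two distant histories produce the same message on many selections. Each such collision rules out a single $1$ in the rows where they differ. We show that these constraints let a decoder infer a constant fraction of $x$, which forces the advice to be long. Appendix A.2 gives the proof.

**Proof of Theorem 1.** Set $n=\lfloor\sqrt M/22\rfloor$ and $K=16n^2$. Given $x$ and $S$, slot $(v,j)$ has
$$\text{source}=\begin{cases}u&(v,j)\in S,\\ a_j&\text{otherwise,}\end{cases}\qquad\quad \text{target}=\begin{cases}w_v^1&x_{v,j}=1,\\ g_v&x_{v,j}=0.\end{cases}$$
The edges are distinct. The graph uses $21n+1\le N$ nodes and $16n^2+4n\le M$ edges. The list $\mathbf s$ depends only on $S$, and $\mathbf t$ depends only on $x$.

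Suppose $S$ contains exactly one $1$ of $x$, in row $v$. Then $F_{2n+1}$ equals $\{w_v^1\}$ if $T_v=0$ and is empty if $T_v=1$. In both cases the prompt belongs to $\mathcal G(N,M,2)$. The maps of Lemma 1 therefore satisfy (1). By Lemma 2, either $3B>n/16$ or $19nB\ge n^2/50$. In either case $21dp=B\ge n/950$. ∎

### 3.3 A Matching Construction with Frontier-Only Feedback

**Theorem 2.** *For $N\ge2$, $1\le M\le N^2$ and $1\le k\le N$, there is a two-block Transformer of width $O(k^2\sqrt M)$ and precision $O(\log N)$ with the following properties on $\mathcal G(N,M,k)$.*

i. ***Exact search.*** *There are node embeddings $\xi_v$ such that $z_c=\sum_{v\in F_c}\xi_v$, and this vector determines $F_c$, for $0\le c<N$.*

ii. ***Answer readout.*** *The output at $\langle A\rangle$ is the embedding of the reachable candidate.*

We now give the construction and its proof.

**Vector for a small set.** Fix a prime $\rho\in(N,2N]$. Let $\xi_v=(1,v,\dots,v^k)$, with each entry reduced modulo $\rho$, and let $\psi(F)=\sum_{v\in F}\xi_v$ over the integers. If $|F|\le k$, the first coordinate of $\psi(F)$ gives $|F|$. Newton's identities then give $\prod_{v\in F}(X-v)$ modulo $\rho$, whose roots identify $F$. Special tokens use separate flag coordinates, except that $\langle s\rangle$ has zero content.

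**Matching heads.** All heads implement one operation, proved in Appendix B.

**Lemma 3 (Match and sum).** *Suppose each position $j$ holds an integer label $\lambda_j$, an integer query $q_j$, their squares, and a nonnegative integer payload vector $y_j$. Suppose that labels, queries, payload entries and the context length are at most $L$ in magnitude, where $L\ge2$. At precision $O(\log L)$, a head of dimension $O(\dim y_j)$ lets the positionwise map at $i$ recover exactly*
$$\sum_{2\le j\le i:\ \lambda_j=q_i}y_j .$$

Below, unused labels are $0$ and unused queries are $-1$. All integers are polynomially bounded in $N$.

**Block 1: Pages and cached edge records.** Let $D=\max\{2,\lceil\sqrt M\rceil\}$. Divide the edge indices into $D$ *pages*, where page $\ell\in\{0,\dots,D-1\}$ contains $\ell D+1,\dots,\ell D+D$. Position $i$ obtains three kinds of information.

1. It counts the visible $\langle e\rangle$ and $\langle R\rangle$ tokens, using equal labels and queries. A frontier position thereby learns $M'$ and its step $c$.
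2. It copies the contents of positions $i-1,\dots,i-D$, and of positions $i-N-3$ and $i-N-2$. Each edge delimiter thus learns its edge, and $\langle A\rangle$ learns the candidates.
3. It copies positions $3e-1$ and $3e$ for every index $e$ on page $i\bmod D$. At a frontier position, these are the endpoints of the edges on that page. Indices above $M'$ are ignored.

The copies use positions as labels, and their queries depend only on $i$. The position embedding supplies these numbers and their squares.

Call a node *recent at step $c$* if its distance from $r$ lies in $(c-D,c]$. There are at most $kD$ recent nodes. By item 2, position $i_c$ knows all of them and their distances.

Position $i_c$ *records* each edge $(a,b)$ on its page whose target $b$ is recent. Its state has $D$ registers, one per place on the page, and a recorded edge is stored with label $a$ and payload $\xi_b$.

A node at distance $\delta$ is recent at the $D$ consecutive steps $\delta,\dots,\delta+D-1$, and these steps read each page once. Hence each edge into a reachable node has a unique *recording step*, which may lie beyond the end of the run. That step can be computed from $\delta$, $M'$ and the edge index.

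**Block 2: Frontier updates.** For each of the at most $k$ nodes $a\in F_c$, position $i_c$ uses three groups of heads.

- *Expansion head.* Edge delimiters carry their source as label and their target's embedding as payload. Querying $a$ returns $E_a=\sum_{b\in\mathcal N(a)}\xi_b$.
- *History heads.* One head queries $a$ in each of the $D$ registers. The results add up to $W_a$, the sum of $\xi_b$ over edges $(a,b)$ recorded at steps at most $c$.
- *Recent-node heads.* The delimiter of an edge $(a',b')$ also carries the label $a'N+b'$, with its edge index as payload. For each recent $b$, querying $aN+b$ returns the index of $(a,b)$, or $0$ if that edge is absent.

Call an edge *pending* if its target is recent and its recording step exceeds $c$. The recent-node heads identify all pending edges out of $a$.

If $b\in R_c$, an edge $(a,b)$ is either already recorded or pending, and not both. If $b\notin R_c$, it is neither. Therefore
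$$E_a-W_a-\sum_{(a,b)\text{ pending}}\xi_b=\psi\big(\mathcal N(a)\setminus R_c\big).$$
The set on the right lies in $F_{c+1}$, so it has at most $k$ elements and can be decoded. The positionwise map takes the union over $a\in F_c$ and outputs $\psi(F_{c+1})$, with all other coordinates zero. Part (i) follows by induction from $z_0=\xi_r$.

**Answer readout.** Use $k$ further heads. In the $j$th, each frontier position has the $j$th element of its frontier as label and $1$ as payload. The answer position queries $c_1$. It outputs $\xi_{c_1}$ if some head finds a match, and $\xi_{c_2}$ otherwise. This proves part (ii).

**Width.** Block 1 uses $O(D)$ heads of dimension $O(k)$. For each $a$, Block 2 uses $D+1$ heads of dimension $O(k)$ and $kD$ heads of dimension $O(1)$. The state holds the corresponding labels, queries and payloads. The total width is $O(k^2D)$. ∎

The positionwise maps here only round quotients to integers and perform polynomial-time integer computations.

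## 4 THE COST OF EXACT CLEANUP

Anonymous (2026) find that trained feedback attenuates revisited nodes without fully erasing earlier information, which they regard as compatible with incomplete cleanup. The next result shows that retaining revisited nodes can greatly reduce the required width. It concerns expressivity and does not identify the circuit in their trained model.

**Theorem 3.**

i. ***Immediate exclusion.*** *If a two-block Transformer performs exact search with frontier-only feedback on the acyclic graphs in $\mathcal G(N,N,2)$ of out-degree at most two, then $dp=\Omega(\sqrt N)$.*

ii. ***Deferred exclusion.*** *For $1\le k,\Delta\le N$ and $M\le N^2$, a two-block Transformer of width $O(k^2\Delta^2)$ and precision $O(\log N)$ returns the reachable candidate on all graphs in $\mathcal G(N,M,k)$ of out-degree at most $\Delta$. It uses the same $N-1$ feedback steps. For $c\ge1$, its feedback $z_c$ encodes $r$ and $\mathcal N(F_{c-1})$, and Block 1 at $i_c$ computes $F_c$.*

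In part (ii), the feedback is retrospective but does not determine the frontier by itself. The first-block cache is needed to remove the revisited nodes. Appendices A.3 and B.2 prove the two parts.

## 5 OTHER RELATED WORK

**Transformer lower bounds.** Summarizing attention over disjoint sets of positions is a standard route to communication bounds (Sanford et al., 2023; Peng et al., 2024). Chen et al. (2024) combine it with the fact that a causal prefix cannot see later tokens. Their bound for two-layer function composition has exponent $1/256$ in the prompt length. Lemma 1 uses these ideas, and Theorem 3(i) uses their method of fixing summaries by pigeonhole.

The closest graph-search bound is due to Ma & Sojoudi (2026). They prove that one-layer child selection needs size $\Omega(M)$, measured as heads times dimension times precision, and they give a two-layer depth-first search of width $O(N)$. Their instance also hides bits in a grid of target tokens and selects a bit through a source token. Our second block defeats that one-slot argument, which is why Theorem 1 adds a long history and selects one slot per row.

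**Advice and spread families.** The advice in Lemma 2 resembles that in the multiphase problem (Pătraşcu, 2010; Chattopadhyay et al., 2012; Ko & Weinstein, 2020), although the games differ. Passing to a spread subfamily comes from work on sunflowers and lifting (Alweiss et al., 2021; Lovett et al., 2022). Compressing a string by omitting forced coordinates follows Paturi et al. (1999).

**Search with limited memory.** External-memory graph traversal buffers recently visited nodes and marks their incoming edges (Chiang et al., 1995; Buchsbaum et al., 2000). Theorem 2 adapts this idea to an append-only cache, using power-sum sketches from set reconciliation (Minsky et al., 2003; Eppstein & Goodrich, 2011). Theorem 3(ii) is a form of delayed duplicate detection (Korf, 2004).

## 6 CONCLUDING REMARKS

For constant frontier size $k\ge2$ and logarithmic precision, exact two-block search with retrospective feedback has optimal width between $\Omega(\sqrt M/\log N)$ and $O(\sqrt M)$. Relative to cumulative storage, distributed memory therefore gives a roughly quadratic saving on sparse graphs and at most a logarithmic saving on dense graphs. The timing of cleanup can matter more than either: on graphs of bounded out-degree and frontier size, deferring it permits constant width.

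Our lower bounds concern exact frontiers in the worst case. They do not cover deeper models, feedback about unexplored edges, or models required only to return the final answer. The optimal dependence on $k$ remains open, as does attaining Theorem 2 with the three heads and one-hidden-layer feed-forward maps of the original construction.

## A DETAILED PROOFS OF THE LOWER BOUNDS

### A.1 Reduction to Advice and a Short Message (Lemma 1)

**Attention summaries.** Fix a block, a querying position and a set $I$ of visible positions. For each head, with scores $\sigma_j$, form $\sum_{j\in I}e^{\sigma_j}$. For each value coordinate, also form $\sum_{j\in I}e^{\sigma_j}v_j^+$ and $\sum_{j\in I}e^{\sigma_j}v_j^-$, using the positive and negative parts of $v_j$.

There are at most $3d$ such numbers. Each is zero or has natural logarithm in $[-3\cdot2^p,3\cdot2^p]$. Round these logarithms to the nearest multiple of $2^{-p-2}$. The resulting *summary* takes at most $3d(2p+5)\le B$ bits.

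Given summaries of two sets that partition the visible positions, add corresponding numbers and form the attention quotients. Each sum is correct up to a factor between $e^{-\eta}$ and $e^{\eta}$, where $\eta=2^{-p-3}$. The error in an output coordinate is therefore at most
$$(e^{2\eta}-1)\sum_j\alpha_j|v_j|\le2^{-p}\sum_j\alpha_j|v_j|.$$
Thus *merging* two summaries is a permitted way to evaluate attention.

**Inputs after the slots.** Call $\langle s\rangle$ and the slot edges the *prefix*. Call the remaining positions through $i_{2n}$ the *suffix*. The suffix has $14n+5\le19n$ positions.

No slot has its source in $R_{2n-1}$. Hence the explored records at steps $c\le2n$ depend only on $T$. By retrospectivity, the input at every suffix position is a function of $T$ on the given class. Extend these functions arbitrarily to any $T$ that does not occur in the class, and use them as inputs in the definitions below.

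**Advice.** For each suffix position, take its Block 1 summary of the $K$ slot-target positions. Let $U(\mathbf t,T)$ be the list of these summaries. It depends only on $(\mathbf t,T)$, since Block 1 queries, keys and values depend only on their own input and position.

**Message.** Given $(\mathbf s,T,U)$, one can compute each suffix position's Block 1 summary of all visible positions other than the slot targets. Merging it with the corresponding entry of $U$ gives that position's Block 1 output. Let $\mu$ consist of:

1. the input $z_{2n}$;
2. the Block 1 summary, at $i_{2n}$, of all visible positions other than the slot targets;
3. the Block 2 summary, at $i_{2n}$, of the suffix positions.

This takes at most $3B$ bits. On malformed strings $U$, define $\mu$ arbitrarily.

**Recovering the frontier.** Suppose we know $(\mathbf s,\mathbf t,\mu)$. From $z_{2n}$ and $\mathbf t$, compute the Block 1 summary of the slot targets at $i_{2n}$. Merging it with item 2 gives the same Block 1 output at $i_{2n}$ as above.

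By causality, $(\mathbf s,\mathbf t)$ determines the Block 1 outputs in the prefix, evaluated with exact attention. We can therefore compute the Block 2 summary of the prefix at $i_{2n}$, merge it with item 3, and apply the positionwise map.

For a prompt in the class, the result is $z_{2n+1}$ in one permitted execution: the one that uses these merges and exact attention everywhere else. Exact search then gives $F_{2n+1}$. ∎

### A.2 Selection with Advice (Lemma 2)

Assume $\beta\le n/16$. Let $\mathcal X$ be the set of matrices with at least $8n$ zeros in every row, so $|\mathcal X|\ge2^{16n^2-n}$. We show that the advice compresses a uniform member of $\mathcal X$.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^ne^{-n/8}$ points. Greedy selection therefore gives a set $\mathcal T\subseteq\{0,1\}^n$ with pairwise distances at least $n/4$ and $|\mathcal T|\ge2^{n/8}$.

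**A pair of histories with many collisions.** Fix $x\in\mathcal X$. Mark the first $8n$ zeros in each row, and consider the $(8n)^n$ selections of marked slots.

For each such $S$, draw $T,T'$ independently and uniformly from $\mathcal T$. The two sides of (1) are equal with probability at least $2^{-n/16}$. They are therefore equal with $T\ne T'$ with probability at least
$$2^{-n/16}-2^{-n/8}\ge2^{-n/8}.$$
Averaging over $S$, we obtain distinct $T,T'\in\mathcal T$ for which the two sides agree on a family $\mathcal S$ containing at least a $2^{-n/8}$ fraction of the marked selections.

**Removing a core.** For a set $I$ of slots, let $P(I)$ be the fraction of members of $\mathcal S$ that contain $I$. Then $P(I)\le2^{n/8}(8n)^{-|I|}$.

Choose $C$ to maximize $P(C)(4n)^{|C|}$. The empty set has value $1$, so $1\le2^{n/8-|C|}$ and $|C|\le n/8$. Since $P(C)>0$, the set $C$ consists of zeros of $x$ in distinct rows. Maximality gives
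$$P(C\cup I)\le P(C)\,(4n)^{-|I|}\qquad\text{whenever }I\cap C=\varnothing.\tag{2}$$

There are at least $n/8$ rows that avoid $C$ and in which $T,T'$ differ. Call a marked slot $e$ in such a row *useful* if $P(C\cup\{e\})\ge P(C)/(16n)$.

Within the row, the numbers $P(C\cup\{e\})$ sum to $P(C)$. Slots that are not useful contribute at most $P(C)/2$. By (2), each slot contributes at most $P(C)/(4n)$. Each of these rows therefore has at least $2n$ useful slots, giving at least $n^2/4$ in total.

**A random half often completes a selection.** Let $H$ contain each slot independently with probability $1/2$. For a useful slot $e$, put
$$\mathcal A_e=\{S\setminus(C\cup\{e\}) : S\in\mathcal S,\ S\supseteq C\cup\{e\}\}.$$
Its members have a common size, which is at most $n$. By (2) and usefulness, the fraction of them containing a given nonempty set $I$ is at most
$$16n\,(4n)^{-|I|-1}\le n^{-|I|}.$$

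Let $Y$ count the members of $\mathcal A_e$ contained in $H$. For independent uniform $J,J'\in\mathcal A_e$,
$$\frac{\mathbb E[Y^2]}{(\mathbb E Y)^2}=\mathbb E\,2^{|J\cap J'|}=\mathbb E_J\sum_{I\subseteq J}\Pr[I\subseteq J']\le(1+1/n)^n<3 .$$
By Cauchy–Schwarz, $\Pr[Y>0]\ge1/3$. This event is independent of whether $e\in H$. Hence, with probability at least $1/6$, we have $e\notin H$ and some $S\in\mathcal S$ contains $e$ and satisfies $S\setminus\{e\}\subseteq C\cup H$.

**Compression.** For every $x\in\mathcal X$, fix the choices above, which do not depend on $H$, and write
$$Q(x)=\big(T,\ T',\ U(x,T),\ U(x,T'),\ C\big).$$
The entropy of $Q(x)$ is at most $2n+2A+n\log_2(16n+1)$.

Call a slot $e\notin H$ *forced* if $T,T'$ differ in its row and there is a selection $S\ni e$ such that:

- the two sides of (1) are equal; and
- every other slot of $S$ lies in $C$ or is a zero of $x$ lying in $H$.

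The forced slots can be identified from $H$, $Q(x)$ and the restriction $x|_H$. Every forced slot is a zero of $x$, since otherwise $S$ would violate (1). Members of $\mathcal S$ contain only zeros, so the preceding step shows that, for each $x$, the expected number of forced slots is at least $n^2/24$.

For fixed $H$, we can describe $x$ by giving $Q(x)$, then $x|_H$, then the bits at the remaining unforced slots. Take $x$ uniform in $\mathcal X$, bound its entropy by this description, and average over $H$:
$$16n^2-n\le 2n+2A+n\log_2(16n+1)+16n^2-\frac{n^2}{24}.$$
Thus $A\ge n^2/48-O(n\log n)$, which is at least $n^2/50$ for large $n$. ∎

### A.3 Immediate Exclusion at Out-Degree Two (Theorem 3(i))

Take $N$ large, and use the spine with $n=\lfloor\sqrt N\rfloor$ and $K=\lfloor N/2\rfloor$ slots. For $\tau\in[n]^K$, slot $j$ has target $w^1_{\tau(j)}$. Its source is $a_j$, except that one chosen slot has source $u$. These acyclic graphs belong to $\mathcal G(N,N,2)$ and have out-degree at most two.

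With frontier-only feedback, each suffix input depends on at most one bit of $T$. List the Block 1 summaries of the slot targets for both possible inputs at every suffix position. This gives a string $U^*(\tau)$ of at most $38nB$ bits that determines the advice of Appendix A.1 for every $T$.

If $38nB>K$, then $B=\Omega(\sqrt N)$. Otherwise, some value of $U^*$ is shared by at least $n^K2^{-K}=(n/2)^K$ lists $\tau$. Among these lists, some coordinate $\tau(j)$ takes a set $V_0$ of at least $n/2$ values. Give slot $j$ the source $u$.

On these lists, the message $\mu$ depends only on $T$. Suppose $T,T'$ differ at some $v\in V_0$, and choose one of the lists with $\tau(j)=v$. The two frontiers $F_{2n+1}$ differ, so by Lemma 1 the two messages differ. Hence $3B\ge|V_0|\ge n/2$. ∎

## B DETAILS OF THE CONSTRUCTIONS

### B.1 Matching Heads (Lemma 3)

Let $\Lambda=\ln(8L^2)$. Use the query vector $\Lambda(-q_i^2,2q_i,-1)$ and, for $j\ge2$, the key $(1,\lambda_j,\lambda_j^2)$ and value $(y_j,0)$. The score is $-\Lambda(q_i-\lambda_j)^2$. Position $1$ has zero key and value $(0,1)$. The required constant coordinates come from the position embedding, and our constructions take the label and payload at position $1$ to be zero.

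Dividing the payload coordinates of the head output by its last coordinate gives
$$\sum_{2\le j\le i}e^{-\Lambda(q_i-\lambda_j)^2}y_j .$$
Nonmatching positions contribute at most $L^2e^{-\Lambda}=1/8$ to each coordinate.

All values are nonnegative, so the permitted errors change each quotient by a relative amount of at most $3\cdot2^{-p}$. Choose $2^p\ge48\Lambda L^2$. Then no clipping occurs, and this additional error is at most $1/8$. Rounding to the nearest integer gives the exact sum. ∎

### B.2 Deferred Exclusion (Theorem 3(ii))

Use the embeddings $\xi_v$ with powers up to $\Delta$, so that $\psi$ identifies sets of at most $\Delta$ nodes. For $c\ge1$, the feedback contains $\xi_r$ and a sorted list of $\mathcal N(F_{c-1})$, padded with zeros to length $k\Delta$. It also contains the squares of the list entries. Token embeddings are zero in the list coordinates.

**Block 1.** As in Section 3.3, $O(1)$ heads identify the role and step of each position, assemble edges at their delimiters, and copy the candidates to $\langle A\rangle$.

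For every pair of list indices $(j,j')$, add a matching head with entry $j$ as query, entry $j'$ as label, and payload $1$. Summing over $j'$ tells position $i_c$ how many of the lists in $z_1,\dots,z_c$ contain its $j$th entry, whenever that entry is nonzero. Since
$$R_{c-1}=\{r\}\cup\bigcup_{s=0}^{c-2}\mathcal N(F_s),$$
a node of $\mathcal N(F_{c-1})$ belongs to $F_c$ exactly when it differs from $r$ and its count is $1$. Block 1 thus computes $F_c$. At $i_0$, it uses $F_0=\{r\}$.

**Block 2.** For each $a\in F_c$, an expansion head returns $\psi(\mathcal N(a))$. The positionwise map decodes these sets and outputs $\xi_r$ together with the list of $\mathcal N(F_c)$ and its squares. This maintains the stated form of the feedback.

Answer readout uses the frontiers computed in Block 1, exactly as in Section 3.3. The $(k\Delta)^2$ constant-dimensional heads dominate the width, giving $O(k^2\Delta^2)$. ∎
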